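# On the Unordered Eigenvectors of Large Dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

Let $M_n=(1/s)V_nV_n^{\mathrm T}$, where $V_n$ is $n\times s$ with i.i.d. standardized entries having finite fourth moment $\mu$. Listed in the order of their eigenvalues, the eigenvectors of $M_n$ can imitate a Haar distributed matrix, in the sense of Silverstein, only if $\mu=3$. We ask what can still be detected once the order is forgotten, and find a different critical value. Suppose $n/s\to y>0$ and the entries have a positive density whose logarithm has a bounded second derivative. If $\mu>5$, the law of the randomly reordered eigenvectors is asymptotically singular to Haar measure. For the Gaussian matrix obtained by letting $s\to\infty$ before $n$, the value 5 is exact: the law is contiguous to Haar measure for $3\le\mu<5$ and asymptotically singular for $\mu>5$. In the second case, but not in the first, a vector correlated with the eigenvalues can be computed from the unordered eigenvectors. Contiguity for fixed $y>0$ is left open.

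*Key words and phrases:* sample covariance matrices, eigenvectors, Haar measure, contiguity, orthostochastic matrices.

## 1. INTRODUCTION

Let $\{v_{ij}\}$ be i.i.d. random variables with

$$E(v_{11})=0,\qquad E(v_{11}^2)=1,\qquad \mu=E(v_{11}^4)<\infty. \tag{1.1}$$

At times we will also assume that

$$v_{11}\text{ has a density }e^{-\varphi},\text{ with }\varphi\in C^2(\mathbb R)\text{ and }\varphi''\text{ bounded.}\tag{1.2}$$

Put $V_n=(v_{ij})_{i\le n,\,j\le s}$, where $s=s(n)$, and $M_n=(1/s)V_nV_n^{\mathrm T}$. Let the columns of $O_n$ be orthonormal eigenvectors of $M_n$, in the order of their eigenvalues, with signs and bases of multiple eigenspaces chosen uniformly. Write $h_n$ for Haar measure on the orthogonal group $\mathcal O_n$. It is the law of $O_n$ when $v_{11}$ is normal.

Silverstein [21, 22] proposed to compare $O_n$ with $h_n$, for $n/s\to y>0$, through the partial sums of the squared coordinates of $O_n^{\mathrm T}x_n$. Suitably normalized, these should converge to Brownian bridge for every sequence of unit vectors $x_n$. He showed that this requires $\mu=3$. He proved the corresponding limit theorem for analytic test functions under this and further moment conditions [22], and the convergence itself for symmetric entries and special $x_n$ [23]. Later central limit theorems of this kind include [2, 16, 19]. In all of them each eigenvector is weighted according to its eigenvalue or its rank. On the other hand, under moment assumptions a fixed number of coordinates of an eigenvector are asymptotically normal whatever the value of $\mu$ [9, 10].

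This suggests asking whether the departure from Haar measure lies in the eigenvectors themselves or only in their order. Let $\tilde\omega_n$ be the law of $O_n$ after its columns have been permuted uniformly at random. We call $\{\tilde\omega_n\}$ *asymptotically singular* if there are sets $E_n$ with $h_n(E_n)\to1$ and $\tilde\omega_n(E_n)\to0$. We call it *contiguous* if $h_n(E_n)\to0$ always implies $\tilde\omega_n(E_n)\to0$. We know of no earlier work on this question. In Section 2 we will prove

**THEOREM 1.** *Assume* (1.1) *and* $n/s\to y\in(0,\infty)$. *If* $\mu>5$ *and* (1.2) *holds, then* $\{\tilde\omega_n\}$ *is asymptotically singular. If* $\mu>9$, *the same is true without* (1.2).

For example, the theorem applies to the standardized Student distributions with more than 4 and fewer than 7 degrees of freedom.

The main statistic in the proof is the following. Call a vector *centered* if its coordinates sum to zero, and let $\mathcal A_K$ be the set of centered $a\in\mathbb R^n$ with $|a|^2\le n$ and $\|a\|_\infty\le K$. For $O\in\mathcal O_n$ put

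$$Y_O(a,b)=\sum_{i,k}a_iO_{ik}^2b_k,\qquad T_K(O)=\frac1{\sqrt{2n}}\max_{a,b\in\mathcal A_K}Y_O(a,b).\tag{1.3}$$

Clearly $T_K$ does not depend on the order of the columns.

There is a heuristic reason for the number 5. Under $h_n$ the doubly stochastic matrix $(O_{ik}^2)$, whose unitary analogue is studied in [8], acts on centered vectors much like a matrix of independent entries. For $O=O_n$ it maps the vector of eigenvalues to the diagonal of $M_n$. It therefore stretches one direction by $((\mu-1)/2)^{1/2}$ times the typical amount. As in the transition of Baik, Ben Arous and Péché [4], a square random matrix reveals such a direction when this factor exceeds $\sqrt2$.

We can show that 5 is exact in the classical large sample limit. For fixed $n$ and $s\to\infty$, the matrix $\sqrt s(M_n-I)$ converges in law to a symmetric matrix $H_n$. Its entries on and above the diagonal are independent centered normals, of variance $\mu-1$ on the diagonal and 1 elsewhere. Let $O$ be its eigenvector matrix, with uniformly random signs and order, and let $\tilde\omega_n^\infty$ be the law of $O$. With $\lambda_k$ the eigenvalue belonging to the $k$th column, put $z_k=(\lambda_k-\bar\lambda)/\sqrt n$. In Section 3 we will prove

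**THEOREM 2.** (a) *If* $3\le\mu<5$, *then* $\{\tilde\omega_n^\infty\}$ *is contiguous. Moreover,* $\langle x_n(O),z\rangle/n\to0$ *in probability for any Borel maps* $x_n:\mathcal O_n\to\mathbb R^n$ *with* $|x_n|^2\le n$.

(b) *If* $\mu>5$, *then* $\{\tilde\omega_n^\infty\}$ *is asymptotically singular. Moreover, there are* $K,\delta'>0$ *such that, with probability tending to one, every pair* $(a,b)$ *attaining* $T_K(O)$ *satisfies* $|\langle b,z\rangle|\ge\delta'n$.

If $v_{11}$ has a density, so does $M_n$ for $s\ge n$. The convergence to $H_n$ then holds in total variation, by the multivariate form of Prokhorov's theorem (see [5]). Hence the assertions of contiguity and singularity carry over to $\tilde\omega_n$ whenever $s(n)\ge s_0(n)$, for some sequence $s_0(n)$ depending on the law of $v_{11}$.

By contrast, the ordered eigenvectors of $H_n$ detect every $\mu\ne3$. Let $\gamma_k$ be the $k/n$ quantile of the semicircle law on $[-2,2]$. Rigidity of eigenvalues [14] gives $\sum_k(\lambda_k/\sqrt n-\gamma_k)^2\to0$ in probability for the ordered eigenvalues. Therefore $\sum_i(\sum_kO_{ik}^2\gamma_k)^2\to\mu-1$.

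We do not prove contiguity for any fixed $y>0$, and the cases $\mu=5$ and $\mu<3$ are not treated. The proof of Theorem 1 uses no local law for the spectrum. It rests on the fact that rotating eigenvectors with neighboring eigenvalues among themselves lowers the logarithm of the density of $V_n$, on average, by only $o(n)$. The lemma needed for this is proved in Section 4.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ do not depend on $n$, and $K\ge1$. Standard facts on limiting spectra and extreme eigenvalues can be found in [3].

## 2. PROOF OF THEOREM 1

A *block system of size* $\ell$ is a family $\mathcal I$ of disjoint $\ell$-element subsets of $\{1,\dots,n\}$. For $b\in\mathbb R^n$, let $b^\circ$ equal $b$ minus its block average on each block, and 0 outside the blocks. Let $R$ be Haar distributed on the group $\prod_{I\in\mathcal I}SO(I)\subset\mathcal O_n$.

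For $k<l$ in a common block, let $X_{kl}$ denote differentiation along $t\mapsto R\exp(t(e_ke_l^{\mathrm T}-e_le_k^{\mathrm T}))$. In the metric making these fields orthonormal, the Ricci curvature is $(\ell-2)/2$. For $\ell\ge8$ the Bakry–Émery criterion [1, Section 4.4] gives

$$P(|F-EF|>t)\le2\exp(-c\ell t^2/L^2)\quad\text{for }L\text{-Lipschitz }F.\tag{2.1}$$

It also gives $\operatorname{Var}F\le(C/\ell)E|\nabla F|^2$ under any density proportional to $e^f$ with $\operatorname{Hess}f\le\ell/4$.

The functions we integrate against Haar measure do not depend on the signs of columns. For them $h_n$ is the case of a single block, $\ell=n$. For traceless symmetric $\ell\times\ell$ matrices and $S$ Haar distributed on $\mathcal O_\ell$, Schur orthogonality gives

$$E\operatorname{tr}(S^{\mathrm T}ASD)\operatorname{tr}(S^{\mathrm T}A'SD')=\frac{2\operatorname{tr}(AA')\operatorname{tr}(DD')}{(\ell-1)(\ell+2)}.\tag{2.2}$$

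Fix $O$. With $A=(OR)^{\mathrm T}\operatorname{diag}(a)OR$ we have $Y=Y_{OR}(a,b)=\sum_k b_kA_{kk}$, and

$$X_{kl}Y=-2(b_k-b_l)A_{kl},\qquad X_{kl}^2Y=-2(b_k-b_l)(A_{kk}-A_{ll}).$$

Thus the Laplacian of $Y$ is $-2\ell\,Y_{OR}(a,b^\circ)$, while $Y_{OR}(a,b-b^\circ)$ does not depend on $R$. Integration by parts yields

$$E_R[Y_{OR}(a,b^\circ)F]=\frac1{2\ell}E_R\langle\nabla Y_{OR}(a,b),\nabla F\rangle.\tag{2.3}$$

With $A'$ formed from $a'$, define

$$\tau_{OR}(a,b;a',b')=\frac1{2\ell}\langle\nabla Y_{OR}(a,b),\nabla Y_{OR}(a',b')\rangle=\frac1\ell\sum_{I\in\mathcal I}\sum_{k,l\in I}(b_k-b_l)(b_k'-b_l')A_{kl}A'_{kl}.$$

Finally, put

$$e(O)=\max\Big|\tau_O(a,b;a',b')-\frac2{n^2}\langle a,a'\rangle\langle b^\circ,b'^\circ\rangle\Big|,\qquad \bar e(O)=E_R\,e(OR),$$

where the maximum is over $a,a',b,b'\in[-1,1]^n$ with $a,a'$ centered. Both quantities depend on $\mathcal I$, and $e\le Cn$ always.

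**LEMMA 2.1.** *There are* $c,\ell_0>0$ *such that* $h_n(e>\ell^{-1/3})\le\exp(-cn\ell^{1/3})$ *for every block system of size* $\ell\ge\ell_0$.

*Proof.* By (2.2) the mean of $\tau_O(a,b;a',b')$ is $2\langle a,a'\rangle\langle b^\circ,b'^\circ\rangle/((n-1)(n+2))$. This is within $2/n$ of the quantity subtracted in the definition of $e$.

For $\|a\|_\infty,\|b\|_\infty\le2$, the function $\tau_O(a,b;a,b)^{1/2}$ is a seminorm of $A$, bounded by $4|A|/\sqrt\ell$. It is therefore $C/\sqrt\ell$-Lipschitz in $O$, and its second moment is bounded when $a$ is centered. Apply (2.1) on $SO(n)$, and polarize in $a$ and in $b$. For fixed arguments and $t\le1$ we get

$$h_n(|\tau-E\tau|>t)\le C\exp(-cn\ell t^2).$$

The expression defining $e$ is linear in each of its four arguments. Its maximum is thus at most twice its maximum over $\frac18$-nets in the supremum norm, each having at most $17^n$ points. Take $t=\ell^{-1/3}/4$ and sum over the nets. ∎

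Let $\ell_n=2\lceil\log^6n\rceil$. Let $\mathcal G_n$ be the set of $O$ such that $\bar e(O)\le2\ell_n^{-1/3}$ for *every* block system of size $\ell_n$. This set is invariant under permutations of columns.

**COROLLARY 2.1.** *For all large* $n$, $h_n(\mathcal G_n^c)\le\exp(-cn\log^2n)$.

*Proof.* We have $\bar e(O)\le\ell_n^{-1/3}+CnP_R(e(OR)>\ell_n^{-1/3})$, and $OR$ is Haar distributed when $O$ is. Use Markov's inequality and Lemma 2.1, and sum over the at most $(n+1)^n$ block systems. ∎

The next lemma uses Chatterjee's interpolation [12] with a random covariance, as in [18]. The use of (2.3) for normal approximation of Laplace eigenfunctions follows Meckes [17].

**LEMMA 2.2.** *Let* $G$ *be an* $n\times n$ *matrix of independent standard normals, and put*

$$Z(a,b)=Y_O(a,b-b^\circ)+(\sqrt2/n)\,a^{\mathrm T}Gb^\circ.$$

*For every* $O$ *and* $\mathcal I$, *with maxima taken over* $\mathcal A_K^2$,

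$$|E_R\max Y_{OR}-E\max Z|\le C_K\big(1+(\bar e(O)\,n\log n)^{1/2}\big).$$

*Proof.* We have $|Y_O(a,b)|\le|a||b|$. Replacing $\mathcal A_K^2$ by a $1/n$-net $\{(a_j,b_j)\}_{j\le N}$ in the supremum norm therefore changes both expectations by $O(1)$. We may take $\log N\le C_Kn\log n$.

Put $m_j=Y_O(a_j,b_j-b_j^\circ)$, $\xi_j=Y_{OR}(a_j,b_j^\circ)$ and $\eta_j=Z(a_j,b_j)-m_j$. The function

$$F(x)=\beta^{-1}\log\sum_je^{\beta(m_j+x_j)}$$

exceeds $\max_j(m_j+x_j)$ by an amount between 0 and $\beta^{-1}\log N$. Its first derivatives are nonnegative with sum one, and $\sum_{j,j'}|\partial_{jj'}F|\le2\beta$. By (2.3) and Gaussian integration by parts,

$$\frac d{dt}EF(\sqrt t\,\xi+\sqrt{1-t}\,\eta)=\frac12\sum_{j,j'}E\Big[\big(\tau_{OR}(a_j,b_j;a_{j'},b_{j'})-E\eta_j\eta_{j'}\big)\partial_{jj'}F\Big].\tag{2.4}$$

The right side is at most $\beta K^4\bar e(O)$ in absolute value. Integrate over $t\in[0,1]$ and optimize in $\beta$. ∎

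Let $S(a)$ be the sum, over the blocks $I$, of the squared Frobenius norms of the traceless parts of $(A_{kl})_{k,l\in I}$. It does not depend on $R$. For $a,b\in\mathcal A_K$,

$$|\nabla Y_{OR}(a,b)|^2\le8K^2S(a)\le8K^2n.\tag{2.5}$$

**COROLLARY 2.2.** *For all* $K$ *and* $\delta>0$, $h_n(T_K\le2+\delta)\to1$.

*Proof.* Take $O=I$ and a single block. Lemma 2.1 gives $\bar e(I)\le2n^{-1/3}$ for large $n$. Since $E\|G\|\le2\sqrt n$, Lemma 2.2 gives $ET_K\le2+o(1)$. Now use (2.1) and (2.5). ∎

**LEMMA 2.3.** *Given* $\rho>\sqrt2$ *and* $L\ge1$, *there are* $K,\delta,c>0$ *for which the following holds for all large* $n$. *Let* $O\in\mathcal G_n$, *and suppose that*

(i) $\mathcal I$ *has size* $\ell_n$ *and leaves at most* $n/\log n$ *indices uncovered;*

(ii) *there are* $a^*,b^*\in\mathcal A_L$ *of length* $\sqrt n$, *with* $b^*$ *constant on each block, such that* $Y_O(a^*,b^*)\ge\rho\sqrt{2n}$.

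*Then* $P_R(T_K(OR)\le2+\delta)\le e^{-cn}$.

*Proof.* Let $\mathcal E_1$ be the space of centered vectors and let $\mathcal E_2=\{b^\circ:b\in\mathbb R^n\}$. Both have dimension $n-o(n)$. Put $u=a^*/\sqrt n$, and consider the bilinear form

$$\Phi(x;\beta,w)=\rho\langle x,u\rangle\beta+x^{\mathrm T}Gw/\sqrt n,\qquad x\in\mathcal E_1,\quad(\beta,w)\in\mathbb R\times\mathcal E_2.$$

Its squared norm is the largest eigenvalue of $G_0G_0^{\mathrm T}/n+\rho^2uu^{\mathrm T}$, where $G_0:\mathcal E_2\to\mathcal E_1$ is the compression of $G$. For an asymptotically square Gaussian matrix and $\rho^2>2$, this eigenvalue converges to $\rho^4/(\rho^2-1)>4$ [7, Theorem 2.1]. Thus $E\|\Phi\|\ge2+4\delta$ for some $\delta>0$ and all large $n$. Also $E\|\Phi\|^2\le C$.

Let the norm be attained at the unit vectors $x=\alpha u+x'$ and $(\beta,w)$, where $x'\perp u$ and $\alpha\ge0$. Then $\beta=\rho\alpha/\|\Phi\|\ge0$. By the invariance of $G_0$, given $\alpha$ and $\beta$, the vectors $x'$ and $w$ are uniform on spheres in $\mathcal E_1\cap u^\perp$ and $\mathcal E_2$ respectively.

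Replace by zero their coordinates exceeding $K_0/\sqrt n$ in absolute value, and project back onto these two spaces. Call the results $x''$ and $w''$. Since $E\sum_i(x_i'^4+w_i^4)\le C/n$, we have

$$E|x'-x''|^2+E|w-w''|^2\le C/K_0^2.$$

The vectors $a=\alpha a^*+\sqrt n\,x''$ and $b=\beta b^*+\sqrt n\,w''$ lie in $\mathcal A_K$ for $K=2K_0+2L+1$. By (ii),

$$Z(a,b)/\sqrt{2n}\ \ge\ \Phi(\alpha u+x'';\beta,w'')+\beta\,Y_O(x'',b^*)/\sqrt2.$$

The last term has mean zero, because $x''$ is an odd function of $x'$. Hence

$$E\max Z/\sqrt{2n}\ge2+4\delta-C/K_0\ge2+3\delta$$

for large $K_0$. Since $O\in\mathcal G_n$, Lemma 2.2 now gives $E_RT_K(OR)\ge2+2\delta$.

It remains to prove concentration. Write $\ell=\ell_n$, and let $b$ take each of the values $\pm1$ on half of every block. For $a\in\mathcal A_K$, (2.2) gives

$$\frac{S(a)}\ell\le\frac{2\ell S(a)}{(\ell-1)(\ell+2)}=E_R\,\tau_{OR}(a,b;a,b)\le2+K^2\bar e(O)\le3K^2.$$

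By (2.5), $R\mapsto T_K(OR)$ is $C(\ell/n)^{1/2}$-Lipschitz. The lemma follows from (2.1). ∎

**LEMMA 2.4.** *Assume* (1.1), (1.2) *and* $n/s\to y>0$. *Let* $\Psi=(\varphi'(v_{ij})-v_{ij})$, *and let* $u_k,w_k$, $k\le\min(n,s)$, *be the pairs of unit singular vectors of* $V_n$. *Then*

$$E\sum_k(u_k^{\mathrm T}\Psi w_k)^2\le Cn^{2-1/24}.$$

(The proof is given in Section 4.)

We can now prove the theorem. Fix $\rho$ with $\sqrt2<\rho<((\mu-1)/2)^{1/2}$. Let $U$ be the eigenvector matrix of $M_n$, with the eigenvalues $\lambda_k$ in decreasing order. Under (1.1), $\lambda_1\to(1+\sqrt y)^2$, and the empirical variance of the $\lambda_k$ tends to $y$. Let $b^0$ be the vector of eigenvalues, centered and scaled to length $\sqrt n$.

The variables $\zeta_i=\sqrt s((M_n)_{ii}-1)$ are i.i.d., have variance $\mu-1$, and are asymptotically normal. Clip them at $\pm L_0$, then center and scale to length $\sqrt n$, obtaining $a^*$. Since $\sum_kU_{ik}^2\lambda_k=(M_n)_{ii}$,

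$$\frac{Y_U(a^*,b^0)}{\sqrt{2n}}=\frac{1+o_P(1)}{n\sqrt2}\sum_ia_i^*\zeta_i.\tag{2.6}$$

By the law of large numbers, this converges in probability to a constant, which tends to $((\mu-1)/2)^{1/2}$ as $L_0\to\infty$. Choose $L_0$ so that the constant exceeds $\rho$. With probability tending to one, the coordinates of $a^*$ and $b^0$ are bounded by a fixed number.

If $\mu>9$ we may take $\rho>2$, and Corollary 2.2 gives the second assertion of the theorem.

Now assume (1.2). Write $V_n=U\Sigma W^{\mathrm T}$, with $W\in\mathcal O_s$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Lebesgue measure on $n\times s$ matrices is the image of a product measure $m$ in $\xi=(U,\sigma,W)$, whose first and last factors are Haar. We may therefore take $\xi$ to have density

$$p(\xi)=\exp\Big(-\sum_{i,j}\varphi\big((U\Sigma W^{\mathrm T})_{ij}\big)\Big)$$

with respect to $m$. This resolves the ambiguities in $U$ uniformly, as required.

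Divide $\{1,\dots,\min(n,s)\}$ into consecutive blocks of size $\ell=\ell_n$, ignoring a remainder. Retain the blocks on which $\sigma_k$ varies by at most $\ell^2/\sqrt n$. If $n>s$, add consecutive blocks from $\{s+1,\dots,n\}$. The resulting system $\mathcal I$ depends only on $\sigma$.

When $\sigma_1\le C\sqrt n$, at most $Cn/\ell^2$ blocks are discarded, so (i) holds. Also $b^0$ varies by $O(\ell^2/n)$ on each block, so $|(b^0)^\circ|\to0$ in probability. Let $b^*$ be $b^0-(b^0)^\circ$ scaled to length $\sqrt n$. By (2.6), condition (ii) holds for $O=U$ and a fixed $L$ with probability tending to one.

Let $R'\in\mathcal O_s$ agree with $R$ on the blocks inside $\{1,\dots,\min(n,s)\}$ and with the identity elsewhere. Put $\xi R=(UR,\sigma,WR')$. For each $\sigma$ this action preserves the Haar factors of $m$, and it preserves $|V_n|$. It changes $V_n$ by a matrix $\Delta$ satisfying

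$$|\Delta|\le2\ell^2,\qquad E_R\Delta=\sum_k\epsilon_ku_kw_k^{\mathrm T},\qquad|\epsilon_k|\le\ell^2/\sqrt n.$$

Taylor's formula for $\varphi(x)-x^2/2$ gives

$$\log p(\xi)-E_R\log p(\xi R)\le\ell^2\Big(\sum_k(u_k^{\mathrm T}\Psi w_k)^2\Big)^{1/2}+C\ell^4.\tag{2.7}$$

Let $\Omega_n$ be the event that (i) and (ii) hold and that the left side of (2.7) is at most $n^{0.99}$. By Lemma 2.4, $P(\Omega_n)\to1$.

With $K,\delta$ from Lemma 2.3, put

$$E_n=\mathcal G_n\cap\{T_K\le2+\delta\},\qquad \mathcal F=\Omega_n\cap\{U\in E_n\}.$$

The two corollaries give $h_n(E_n)\to1$. For $\xi\in\mathcal F$, Lemma 2.3 gives $P_R(\xi R\in\mathcal F)\le e^{-cn}$. This probability is constant along orbits and vanishes on orbits missing $\mathcal F$, so the bound holds for all $\xi$. By Jensen's inequality and the invariance of $m$,

$$P(\mathcal F)\le e^{n^{0.99}}\int_{\mathcal F}E_R\,p(\xi R)\,dm=e^{n^{0.99}}\int p(\xi)\,P_R(\xi R\in\mathcal F)\,dm\le e^{n^{0.99}-cn}.\tag{2.8}$$

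Since $E_n$ is invariant under permutations of columns, $\tilde\omega_n(E_n)=P(U\in E_n)\to0$. This completes the proof of Theorem 1.

## 3. PROOF OF THEOREM 2

Put $\theta=(\mu-3)/2\ge0$. The traceless part of $H_n$ is the sum of a traceless GOE matrix and $\sqrt{2\theta}\operatorname{diag}(g)$, where $g$ is an independent standard normal vector in the space of centered vectors.

Let $E_0$ denote expectation when $\theta=0$. In that case $O,z,g$ are independent, $O$ is Haar distributed, and $z$ is exchangeable. By the formula for a Gaussian shift, the law of $(O,z,g)$ for general $\theta$ has relative density

$$\Lambda(O,z,g)=\exp\big((\theta n/2)^{1/2}\,Y_O(g,z)-\theta|g|^2/2\big).\tag{3.1}$$

For part (a) we use the truncated second moment method, as developed for spiked matrices in [6, 20]. Here the entries $O_{ik}^2$ are dependent, and so are the coordinates of $z$. Two lemmas deal with this.

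**LEMMA 3.1.** *For* $r=1,2$, *let* $a_r,b_r$ *be centered, with* $\sum_ia_{ri}^6\le Ln$ *and* $\|b_r\|_\infty\le3$. *Put* $f=\sqrt n\sum_rY_O(a_r,b_r)$. *Then under* $h_n$, *for large* $n$,

$$\log Ee^f\le\tfrac12Ef^2+C_L+\frac C{\sqrt n}\sum_{r,r',r''}\Big|\sum_ia_{ri}a_{r'i}a_{r''i}\Big|.$$

*Proof.* Work on $SO(n)$, and let $\mathcal DF=\langle\nabla f,\nabla F\rangle/(2n)$. This is a derivation, and $E(fF)=E\mathcal DF$ by (2.3). Put $f_j=\mathcal D^jf$. Then $Ef_1=Ef^2$ and $Ef_2=E(ff_1)=\frac12Ef^3$.

Let $E_t$ denote, in this proof, expectation under the density proportional to $e^{tf}$, $0\le t\le1$. The same identity gives

$$\frac d{dt}\log Ee^{tf}=tE_tf_1,\qquad\frac d{dt}E_tf_j=E_tf_{j+1}+t\operatorname{Cov}_t(f_j,f_1).\tag{3.2}$$

Write $A_r=O^{\mathrm T}\operatorname{diag}(a_r)O$ and $D_r=\operatorname{diag}(b_r)$. Then

$$f=\sqrt n\sum_r\operatorname{tr}A_rD_r,\qquad \mathcal DA_r=n^{-1/2}\sum_{r'}[A_r,[A_{r'},D_{r'}]].$$

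Thus $f_j$ is $n^{(1-j)/2}$ times a signed sum of boundedly many traces. Each is the trace of a product of $j+1$ factors $A_r$ and $j+1$ factors $D_r$. Hölder's inequality for Schatten norms gives

$$|\nabla f_1|^2\le C_Ln,\qquad|\nabla f_2|^2\le C_L,\qquad|f_3|\le C_L.$$

Also $\operatorname{Hess}f\le C\sqrt n\max_r\|a_r\|_\infty=O(n^{2/3})$. The Poincaré inequality stated after (2.1) therefore bounds $\operatorname{Var}_tf_1$ and $\operatorname{Var}_tf_2$ by a constant. From (3.2) we get in turn

$$E_tf_2=Ef_2+O(1),\qquad E_tf_1=Ef_1+tEf_2+O(1),\qquad\log Ee^f=\tfrac12Ef^2+\tfrac16Ef^3+O(1).$$

Up to a scalar, the only orthogonally invariant trilinear form on traceless symmetric matrices is $\operatorname{tr}(AA'A'')$. Evaluating it on the matrices $(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})/\sqrt2$ shows that its squared tensor norm $N_n$ is at least $n(n-1)(n-2)/8$. Haar averaging is the orthogonal projection onto invariants. Hence, for centered vectors,

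$$E\,Y_O(a,b)Y_O(a',b')Y_O(a'',b'')=N_n^{-1}\sum_ia_ia_i'a_i''\sum_kb_kb_k'b_k''.$$

This gives the required bound on $Ef^3$. ∎

**LEMMA 3.2.** *For* $\kappa>1$ *there are* $\epsilon\in(0,1)$ *and* $C$ *with the following property, for all large* $n$. *If* $\|z-\gamma\|_\infty\le\epsilon$, $z'$ *is centered, and* $z_\pi$ *is a uniformly random permutation of* $z$, *then*

$$E\exp(t\langle z_\pi,z'\rangle)\le C\exp(\kappa t^2|z'|^2/2)\quad\text{for all real }t.$$

*Proof.* Divide $[-2,2]$ into $J$ intervals of equal semicircle probability, with $J$ so large that each has length at most $\epsilon$. Let $c_1,\dots,c_J$ be the conditional means on these intervals. The $2k$th semicircle moment is at most $(2k-1)!!$, so Jensen's inequality gives $J^{-1}\sum_je^{tc_j}\le e^{t^2/2}$.

Put $x_k=c_j$ for $(j-1)n/J<k\le jn/J$. Then $x_\pi$ is an i.i.d. uniform sample from $\{c_j\}$, conditioned on its frequencies. The conditioning event has probability at least $cn^{-(J-1)/2}$. Given all the coordinates outside a set of size at least $n/(2J)$, its probability is at most $Cn^{-(J-1)/2}$. Those coordinates of $x_\pi$ therefore have bounded density with respect to an i.i.d. sample.

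Split the indices into $J$ nearly equal groups. The sum $\langle x_\pi,z'\rangle$ is $J/(J-1)$ times the average of the $J$ sums that omit one group. By convexity,

$$E\exp(t\langle x_\pi,z'\rangle)\le C\exp\big((J/(J-1))^2t^2|z'|^2/2\big).$$

The remainder $d=z-x$ has $\|d\|_\infty\le2\epsilon$. The inequality of Carlen, Lieb and Loss [11] states that $E\prod_kF_k(\pi(k))\le\prod_k(n^{-1}\sum_jF_k(j)^2)^{1/2}$ for nonnegative $F_k$. With Hoeffding's lemma and $\sum_k z_k'=0$, it gives

$$E\exp(t\langle d_\pi,z'\rangle)\le\exp(4\epsilon^2t^2|z'|^2).$$

Hölder's inequality with exponents $1/(1-\epsilon)$ and $1/\epsilon$ yields the assertion with $(J/(J-1))^2/(1-\epsilon)+8\epsilon$ in place of $\kappa$. Take $\epsilon$ small and $J$ large. ∎

*Proof of* (a). Choose $\theta<\theta_1<1$ and $\kappa>1$ with $\theta_1\kappa^2<1$. Take $\epsilon$ from Lemma 3.2. Let $\Omega$ be the event that the increasing rearrangement of $z$ is within $\epsilon$ of $\gamma$ in the supremum norm, and that

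$$|z|^2\le n+L,\qquad|g|^2\le\kappa n,\qquad\sum_i g_i^6\le Ln,\qquad\Big|\sum_i g_i^3\Big|\le L\sqrt n.$$

We have $\operatorname{tr}H_n^2=n^2+O_P(n)$. The spectrum of $H_n/\sqrt n$ obeys the semicircle law, and its extremes tend to $\pm2$. Hence $\liminf_nP(\Omega)\to1$ as $L\to\infty$.

Under $E_0$, let $(z',g')$ be a further independent copy of $(z,g)$, and let $\Lambda'=\Lambda(O,z',g')$. Define $\Omega'$ correspondingly. On $\Omega\cap\Omega'$, Lemma 3.1 and (2.2) give

$$\int\Lambda\Lambda'\,dh_n\le C\exp\Big(\frac\theta n|\langle g,g'\rangle\langle z,z'\rangle|+\frac C{\sqrt n}\Big|\sum_i g_i^2g_i'\Big|+\frac C{\sqrt n}\Big|\sum_i g_ig_i'^2\Big|\Big).$$

The first term in the exponent is at most $\theta(\langle g,g'\rangle^2+\langle z,z'\rangle^2)/(2n)$. The resulting bound factors into a function of $g,g'$ and a function of $z,z'$.

Given $g$ satisfying the conditions of $\Omega$, the variables $\langle g,g'\rangle$ and $\sum_i g_i^2g_i'$ are centered normal, with variances at most $\kappa n$ and $Cn$. The same holds with $g$ and $g'$ interchanged. Since $\theta\kappa<1$, Hölder's inequality bounds the expectation of the first factor.

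For the second factor, apply Lemma 3.2 with $t$ equal to $(\theta_1/n)^{1/2}$ times an independent standard normal. This bounds the expectation of $\exp(\theta_1\langle z,z'\rangle^2/(2n))$, restricted as in $\Omega\cap\Omega'$, by $C(1-\theta_1\kappa^2)^{-1/2}$. Since $\theta<\theta_1$, we conclude that

$$E_0\big[1_{\Omega\cap\Omega'}\Lambda\Lambda'(1+\langle z,z'\rang^2/n)\big]\le C_L.\tag{3.3}$$

By the Cauchy–Schwarz inequality, every Borel set $E_n$ satisfies

$$\tilde\omega_n^\infty(E_n)\le P(\Omega^c)+(C_Lh_n(E_n))^{1/2}.$$

This proves contiguity. Next put $Q(O)=E_0[1_\Omega\Lambda\,zz^{\mathrm T}\mid O]$. By (3.3), $E_0|Q|^2\le C_Ln$. Hence

$$E\big[1_\Omega\langle x_n(O),z\rangle^2\big]=E_0[x_n^{\mathrm T}Qx_n]\le C_L^{1/2}n^{3/2},$$

which gives the second assertion of (a). ∎

*Proof of* (b). We first repeat the last part of Section 2, with $\xi$ consisting of the eigenvectors and ordered eigenvalues of $H_n$. Retain the consecutive blocks of size $\ell=\ell_n$ on which the eigenvalues vary by at most $\ell^2/\sqrt n$. The eigenvalues are $O(\sqrt n)$, and (2.6) holds with $\zeta_i=(H_n)_{ii}$. Thus (i) and (ii) hold as before.

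The log density of $H_n$ is, up to an additive constant, a linear combination of $\operatorname{tr}H_n^2$ and $\sum_i(H_n)_{ii}^2$. A block rotation of the eigenvectors preserves the former and moves $H_n$ by at most $2\ell^2$ in Frobenius norm. The left side of (2.7) is therefore $O_P(\ell^2\sqrt n)$. Now (2.8) gives

$$P(O\in\mathcal G_n,\ T_K(O)\le2+\delta)\to0,$$

which proves asymptotic singularity.

The density of $H_n$ relative to the GOE is at most $e^{Cn}$ with probability tending to one. By Corollary 2.1, $P(O\in\mathcal G_n)\to1$. Consequently

$$P(T_K(O)>2+\delta)\to1.\tag{3.4}$$

Let $T'$ be defined like $T_K$, with the added constraint $|\langle b,z\rangle|\le\delta'n$. Condition on $g$ and $z$. We may assume that $|g|^2\le4n$, $\|g\|_\infty\le\log n$ and $\|z\|_\infty\le3$. By (3.1), $O$ then has density proportional to $e^f$, where $f=(\theta n/2)^{1/2}Y_O(g,z)$.

Under $h_n$ we have $Ef=0$ and $|\nabla f|\le Cn$. Hence $Ee^f\ge1$, and $Ee^{2f}\le e^{Cn}$ by (2.1). Lemma 2.1 for a single block and the Cauchy–Schwarz inequality show that the conditional mean of $e(O)$ is at most $2n^{-1/3}$.

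Repeat the proof of Lemma 2.2 for this conditional law and the constrained set. Integration by parts now adds to (2.4) the term

$$\frac{(\theta n/2)^{1/2}}{2\sqrt t}\sum_jE[\tau_O(a_j,b_j;g,z)\,\partial_jF].$$

Here $|\tau_O(a_j,b_j;g,z)|\le4\delta'+3K^2(\log n)\,e(O)$. The conditional mean of $T'$ is therefore at most $2+2\sqrt\theta\,\delta'+o(1)$.

Since $\operatorname{Hess}f=O(\sqrt n\log n)$, the Poincaré inequality and (2.5) show that the conditional variance of $T'$ is $O(1/n)$. For $\delta'=\delta/(4\sqrt\theta)$ it follows that $P(T'\le2+\delta)\to1$. Together with (3.4), this completes the proof of Theorem 2. ∎

## 4. PROOF OF LEMMA 2.4

We combine the time averaging familiar from quantum ergodicity with Lindeberg replacement, as in [13].

Let $\psi(x)=\varphi'(x)-x$. By (1.2), $\psi$ is Lipschitz, so $E\psi(v_{11})^4<\infty$. Integration by parts gives

$$E\psi(v_{11})=0,\qquad E\,v_{11}\psi(v_{11})=0.\tag{4.1}$$

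Define

$$A=\frac1{\sqrt n}\begin{pmatrix}0&V_n\\V_n^{\mathrm T}&0\end{pmatrix},\qquad B=\frac1{\sqrt n}\begin{pmatrix}0&\Psi\\\Psi^{\mathrm T}&0\end{pmatrix}.$$

Put $r=n^{1/24}$, and let $\Theta$ be the average of $\operatorname{tr}(e^{itA}Be^{-itA}B)$ over $t$ distributed as $N(0,r^2)$. Take an eigenbasis of $A$ containing the vectors $(u_k,\pm w_k)/\sqrt2$, with eigenvalues $\alpha_k$. In this basis

$$\Theta=\sum_{k,l}e^{-r^2(\alpha_k-\alpha_l)^2/2}B_{kl}^2\ \ge\ \frac1n\sum_k(u_k^{\mathrm T}\Psi w_k)^2.\tag{4.2}$$

It suffices to show that $E\Theta\le Cn/r$.

Replace the pairs $(v_{ij},\psi(v_{ij}))$, one at a time, by pairs of independent centered normals with the same variances. By (4.1), all moments of order at most two are preserved.

At a given step write $A=A_0+xJ$ and $B=B_0+x'J$. Here $(x,x')$ is the current pair divided by $\sqrt n$, and $J$ has ones in the two corresponding symmetric positions and zeros elsewhere. The trace has the form $F_0(x)+x'F_1(x)+x'^2F_2(x)$. Since $J$ has operator norm 1 and trace norm 2, Duhamel's formula gives

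$$|F_j^{(3-j)}(x)|\le C|t|^{3-j}\|B_0\|^{2-j}.$$

Expand $F_j$ to order $2-j$. The step changes the expected trace by at most

$$C(1+|t|)^3n^{-3/2}E(1+\|B_0\|)^2.$$

Latała's theorem [15] bounds by $C\sqrt n$ the expected norm of an $n\times s$ matrix of independent centered entries with bounded fourth moments, when $s=O(n)$. Thus $E\|B_0\|\le C$. Also $E\|B_0\|^4\le E\operatorname{tr}B_0^4\le Cn$. Hölder's inequality gives $E\|B_0\|^2\le Cn^{1/3}$. The $ns$ replacements therefore change $E\Theta$ by at most $Cr^3n^{5/6}=Cn/r$.

After the replacements, $A$ and $B$ are Gaussian and independent, so $E(B_{kl}^2\mid A)\le C/n$. The kernel of $A$ is supported on one of the two groups of coordinates. Hence $B_{kl}=0$ when $\alpha_k=\alpha_l=0$. It follows from the equality in (4.2) that $E\Theta\le C\,EN$, where $N$ is the largest number of positive eigenvalues of $A$ in an interval of length $1/r$.

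We use the following rate of convergence [3, Theorem 8.10]. For Gaussian sample covariance matrices whose ratios stay in a compact subset of $(0,1]$, the expected spectral distribution function is uniformly within $Cn^{-1/10}$ of the Marchenko–Pastur law with the same ratio. We apply this after transposing, if $n>s$. The corresponding laws of singular values have uniformly bounded densities and supports.

Cover $[0,\infty)$ by $O(r)$ intervals of length $1/r$ and a half-line beyond these supports. The number of positive eigenvalues in each of these sets has mean at most $Cn/r$. Replacing a row of the Gaussian matrix changes this number by at most two, so the Efron–Stein inequality bounds its variance by $Cn$. Consequently

$$EN\le Cn/r+C(nr)^{1/2}\le Cn/r,$$

and the lemma is proved. ∎

## REFERENCES

[1] Anderson, G. W., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge Univ. Press.

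[2] Bai, Z. D., Miao, B. Q., and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

[3] Bai, Z. D., and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

[4] Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33** 1643–1697.

[5] Bally, V., and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

[6] Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64** 4872–4894.

[7] Benaych-Georges, F., and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227** 494–521.

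[8] Berkolaiko, G. (2001). Spectral gap of doubly stochastic matrices generated from equidistributed unitary matrices. *J. Phys. A* **34** L319–L326.

[9] Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* **164** 459–552.

[10] Bourgade, P., and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* **350** 231–278.

[11] Carlen, E., Lieb, E. H., and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13** 1–17.

[12] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[13] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[14] Erdős, L., Yau, H.-T., and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229** 1435–1515.

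[15] Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* **133** 1273–1282.

[16] Li, W., Li, Z., and Wang, Q. (2026). On eigenvector statistics of large-dimensional sample covariance matrices with applications. arXiv:2610.12928.

[17] Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* **361** 5377–5399.

[18] Nourdin, I., Peccati, G., and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124** 1566–1581.

[19] Pan, G. M., and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18** 1232–1270.

[20] Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* **46** 2416–2451.

[21] Silverstein, J. W. (1981). Describing the behavior of eigenvectors of random matrices using sequences of measures on orthogonal groups. *SIAM J. Math. Anal.* **12** 274–281.

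[22] Silverstein, J. W. (1984). Some limit theorems on the eigenvectors of large dimensional sample covariance matrices. *J. Multivariate Anal.* **15** 295–324.

[23] Silverstein, J. W. (1990). Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. *Ann. Probab.* **18** 1174–1194.
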